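\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\col}{col}

\title{Bearing-Based Target Entrapping of Uncertain Planar Agents:\\ A Short Convergence Proof With a Corrected Excitation Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the convergence theorem of Su, Yang, Zhu, Chen, and Yu for bearing-based entrapping of a target by uncertain agents in the plane. A short proof is obtained from one observation: each displacement estimation error travels along a curve of finite length, however the agents move. Once these errors are absorbed into the position error, a single Lyapunov inequality handles the whole closed loop, and no cascade theorem is needed. The estimator, the controller, the gain conditions, and the assumption of no collisions are unchanged. The excitation condition has to be corrected, since a closed-form example shows that the theorem is false as printed. Convergence is proved under a condition weaker than the hypotheses that the original argument tacitly uses. In particular, the printed condition suffices if the desired relative velocities are almost periodic, or if they are bounded away from zero and the desired distances are bounded.
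\end{abstract}

\section{Introduction}
In target entrapping, a group of agents has to keep a moving target at the center of a prescribed formation. When the agents see the directions to their neighbors but not the distances, the distances can be estimated during the motion. Estimation and control then depend on each other: the estimates improve only while the bearings turn, and the bearings turn under a controller driven by those estimates.

Scalar distance estimators are developed for circumnavigation in \cite{cao20,cao21}, and entrapping formations that rotate and scale are treated in \cite{yang}. Su, Yang, Zhu, Chen, and Yu \cite{su} combine a scalar estimator with the stress matrices of \cite{zhao} and a signum term, which allows shape deformations and bounded uncertainties. Their main result \cite[Th.~2]{su} asserts that the formation is asymptotically achieved, in the absence of collisions, if the gains are large enough and the direction of every desired relative velocity keeps turning.

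The proof in \cite{su} is the only one known to us. It splits the closed loop into a nominal system and a perturbation, and proves exponential stability of the former. It then takes an estimator lemma from \cite{cao21}, obtains convergence of the velocity error by analogy with \cite[Th.~3]{yang}, argues that the actual bearings are persistently exciting, and concludes with the cascade lemma \cite[Lemma~4.7]{khalil}. However, the argument also relies on properties of the desired motion that are not among its hypotheses, such as a positive lower bound on the relative speeds.

This paper makes two contributions.
\textbf{i)} A direct and self-contained proof of convergence is given (Lemma~\ref{lem} and Theorems~\ref{thm1}--\ref{thm2}). It needs neither the splitting, the three imported results, nor persistent excitation of the actual bearings. All hypotheses of \cite[Th.~2]{su} are kept, except that its excitation condition is replaced by Condition~$2'$ below.
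\textbf{ii)} We show that some change is unavoidable, and that ours loses nothing that the original argument covers. The printed statement has explicit counterexamples (Section~\ref{sec:ex}), whereas the printed and tacit hypotheses together imply Condition~$2'$ (Proposition~\ref{prop}). For almost periodic relative velocities, the theorem holds exactly as printed.

Several ingredients are borrowed. The quadratic Lyapunov function comes from \cite{su}. So does the plan of deriving a contradiction from a convergent bearing, for which \cite{su} draws on \cite{cao21,yang}. The formula for the distance error as an exponential of the swept angle appears, for a related estimator, in \cite[Eq.~(35c)]{sui}. Convergence under an integrable input is a standard idea from integral input-to-state stability \cite{sontag}. What we add is the finite-length bound and the change of variable that exploits it.

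\textit{Notations:} $\|\cdot\|$ is the Euclidean norm, $\col(\cdot)$ stacks vectors, and $\otimes$ is the Kronecker product. The function $\sgn$ acts on each component. For symmetric matrices, $P>Q$ means that $P-Q$ is positive definite. Differential equations and inequalities hold almost everywhere.

\section{Problem Formulation}
The setting is that of \cite{su}. There are $n$ agents with positions $p_i\in\mathbb{R}^2$ and velocities $v_i=\dot p_i$. They form the vertex set $\mathcal V=\mathcal V_l\cup\mathcal V_f$ (leaders and followers) of an undirected graph with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. The target is at $p_0(t)$.

\begin{definition}[Entrapping Formation]\label{def}
Fix points $r_i\in\mathbb R^2$, $i\in\mathcal V$, such that those of the leaders affinely span the plane. An entrapping formation is a family of desired positions $p_i^*(t)=A(t)r_i+b(t)$ with centroid $p_0(t)$, where $A(t)\in\mathbb R^{2\times2}$ and $b(t)\in\mathbb R^2$.
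\end{definition}

Let $v_i^*=\dot p_i^*$. The leaders satisfy $p_i=p_i^*$, and the followers obey
\begin{equation}\label{dyn}
\dot p_i=v_i,\qquad \dot v_i=u_i+\Delta_i,\qquad i\in\mathcal V_f,
\end{equation}
with inputs $u_i$ and measurable uncertainties $\|\Delta_i(t)\|\le\bar\Delta$. On each edge, put
\[
p_{ij}=p_j-p_i,\qquad v_{ij}=v_j-v_i,\qquad \rho_{ij}=\|p_{ij}\|,\qquad \varphi_{ij}=p_{ij}/\rho_{ij},
\]
and define $p_{ij}^*$ and $v_{ij}^*$ in the same way. Let $\bar\varphi_{ij}$ be the bearing $\varphi_{ij}$ turned through $\pi/2$.

The edges carry weights $l_{ij}=l_{ji}$ of either sign. The stress matrix $L$ is defined by $(L\xi)_i=\sum_{j\in\mathcal N_i}l_{ij}(\xi_i-\xi_j)$. Its follower rows consist of the blocks $L_{fl}$ and $L_{ff}$.

\begin{assumption}\label{ass}
$(L\otimes I_2)\col(r_i)=0$, $L_{ff}>0$, and $L_{fl}\ne0$.
\end{assumption}

Write $M=L_{ff}\otimes I_2$, $\delta_p=\col(p_i-p_i^*)_{i\in\mathcal V_f}$, and $\delta_v=\dot\delta_p$. Assumption~\ref{ass} gives $\sum_j l_{ij}p_{ij}^*=A\sum_jl_{ij}(r_j-r_i)=0$. As the leaders have no errors, it follows that
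\begin{equation}\label{stress}
\col\Big(\sum_{j\in\mathcal N_i}l_{ij}p_{ij}\Big)_{i\in\mathcal V_f}=-M\delta_p,\qquad
\col\Big(\sum_{j\in\mathcal N_i}l_{ij}v_{ij}\Big)_{i\in\mathcal V_f}=-M\delta_v.
\end{equation}

\begin{problem}
Find conditions on the leaders' motion under which the method of \cite{su} asymptotically achieves the formation of Definition~\ref{def}, meaning that $\delta_p\to0$ and $\delta_v\to0$.
\end{problem}

\section{Main Methods}
This section states the conditions on the leaders, recalls the estimator and the controller of \cite{su}, and introduces the two ideas of the proof.

\subsection{Desired trajectories for the leaders}
Let $\gamma_{ij}^*=v_{ij}^*/\|v_{ij}^*\|$, with $\gamma_{ij}^*=0$ where $v_{ij}^*=0$. The conditions printed in \cite{su} are the following.

\smallskip
\textit{Condition 1:} The leaders have bounded velocities and accelerations.

\textit{Condition 2:} For some $\epsilon,\sigma>0$, one has $\int_t^{t+\sigma}\|\dot\gamma_{ij}^*\|\,d\tau>\epsilon$ on every edge and for every $t\ge0$.
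\smallskip

Each $p_i^*$ is a fixed affine combination of the leaders' positions, so Condition~1 makes every $v_{ij}^*$ bounded and Lipschitz.

Around its equations (25)--(26), the proof in \cite{su} takes $\rho_{ij}$ to be bounded, divides a vanishing quantity by $\|v_{ij}^*\|$, and infers $\dot\gamma_{ij}^*\to0$ from the convergence of $\gamma_{ij}^*$. These steps call for three tacit hypotheses:
\begin{center}
(H1) $p_{ij}^*$ is bounded;\qquad (H2) $\inf_t\|v_{ij}^*(t)\|>0$;\qquad (H3) $\dot\gamma_{ij}^*$ is uniformly continuous.
\end{center}
Condition~2, (H2), and (H3) serve there only to exclude that the component of $v_{ij}^*$ in some fixed direction dies out. Alternative (a) below asks for exactly this, together with (H1). Alternative (b) also admits unbounded formations.

\smallskip
\textit{Condition $2'$:} For each $i\in\mathcal V_f$ and $j\in\mathcal N_i$, at least one of the following holds:
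\begin{enumerate}
\item[(a)] $p_{ij}^*$ is bounded, and no unit vector $\nu$ satisfies $\nu^\T v_{ij}^*(t)\to0$ as $t\to\infty$;
\item[(b)] no unit vector $\nu$ satisfies $\frac1T\int_0^T|\nu^\T v_{ij}^*|\,dt\to0$ as $T\to\infty$.
\end{enumerate}

\subsection{Distance estimator and the length of its error}
For $i\in\mathcal V_f$ and $j\in\mathcal N_i$, the distance estimate evolves by
\begin{equation}\label{est}
\dot{\hat\rho}_{ij}=\varphi_{ij}^\T v_{ij}-k_1\big(\hat\rho_{ij}|\bar\varphi_{ij}^\T\dot\varphi_{ij}|-|\bar\varphi_{ij}^\T v_{ij}|\big),\qquad k_1>0.
\end{equation}
Let $\tilde\rho_{ij}=\hat\rho_{ij}-\rho_{ij}$. The displacement estimate $\hat p_{ij}=\hat\rho_{ij}\varphi_{ij}$ has the error $w_{ij}=\hat p_{ij}-p_{ij}=\tilde\rho_{ij}\varphi_{ij}$. Denote the total angle swept by the bearing by $\theta_{ij}(t)=\int_0^t\|\dot\varphi_{ij}\|\,d\tau$.

\begin{lemma}\label{lem}
Along any collision-free motion, the estimator \eqref{est} gives
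\begin{equation}\label{length}
\tilde\rho_{ij}(t)=\tilde\rho_{ij}(0)e^{-k_1\theta_{ij}(t)},\qquad
\int_0^\infty\|\dot w_{ij}\|\,dt\le\frac{1+k_1}{k_1}\,|\tilde\rho_{ij}(0)|.
\end{equation}
\end{lemma}

\begin{proof}
Since $v_{ij}=\dot\rho_{ij}\varphi_{ij}+\rho_{ij}\dot\varphi_{ij}$ and $\dot\varphi_{ij}$ is parallel to $\bar\varphi_{ij}$, one has
\begin{equation}\label{polar}
\varphi_{ij}^\T v_{ij}=\dot\rho_{ij},\qquad |\bar\varphi_{ij}^\T\dot\varphi_{ij}|=\dot\theta_{ij},\qquad |\bar\varphi_{ij}^\T v_{ij}|=\rho_{ij}\dot\theta_{ij}.
\end{equation}
Thus \eqref{est} is equivalent to $\dot{\tilde\rho}_{ij}=-k_1\dot\theta_{ij}\tilde\rho_{ij}$, which gives the first formula. The product rule yields $\|\dot w_{ij}\|\le(1+k_1)|\tilde\rho_{ij}(0)|e^{-k_1\theta_{ij}}\dot\theta_{ij}$, and integration gives the second.
\end{proof}

Geometrically, this is the classical fact that a logarithmic spiral has finite length toward its center.

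\subsection{Estimation-based controller and a change of variable}
Each follower applies
\begin{equation}\label{ctrl}
u_i=\sum_{j\in\mathcal N_i}l_{ij}(k_p\hat p_{ij}+k_vv_{ij})+k_\Delta\sgn\Big[\sum_{j\in\mathcal N_i}l_{ij}(\hat p_{ij}+v_{ij})\Big].
\end{equation}
With $v_f^*=\col(v_i^*)_{i\in\mathcal V_f}$, the gain conditions of \cite{su} are
\begin{equation}\label{gains}
k_p>0,\qquad k_vI>M^{-1},\qquad k_\Delta>\bar\Delta+\|\dot v_f^*(t)\|\quad\text{for all }t.
\end{equation}
Solutions are locally absolutely continuous on $[0,\infty)$, and $\sgn(0)$ may take any value in $[-1,1]$ at each instant. This includes all Filippov solutions.

We measure the position error as the controller perceives it. Define
\begin{equation}\label{shift}
\eta=M^{-1}\col\Big(\sum_{j\in\mathcal N_i}l_{ij}w_{ij}\Big)_{i\in\mathcal V_f},\qquad x=\delta_p-\eta,\qquad y=\delta_v,\qquad s=x+y.
\end{equation}
By \eqref{stress}, the stacked input is exactly
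\begin{equation}\label{input}
\col(u_i)=-k_pMx-k_vMy-k_\Delta\sgn(Ms).
\end{equation}
The estimation errors now enter only through $\dot x=y-\dot\eta$, and $\|\dot\eta\|$ is integrable by Lemma~\ref{lem}.

\section{Stability Analysis}
The first result requires no excitation.

\begin{theorem}\label{thm1}
Let Assumption~\ref{ass}, Condition~1, and \eqref{gains} hold. Along every collision-free solution of \eqref{dyn}, \eqref{est}, and \eqref{ctrl}, one has $\delta_p-\eta\to0$ and $\delta_v\to0$. In particular, $\delta_p$ converges.
\end{theorem}

\begin{proof}
By \eqref{gains}, the matrices $Q_1=k_pM^2$ and $Q_2=k_vM^2-M$ are positive definite. From \eqref{dyn} and \eqref{input},
\[
M\dot s=-Q_1x-Q_2y+M(g-\dot\eta),\qquad g:=\col(\Delta_i)-\dot v_f^*-k_\Delta\sgn(Ms).
\]
Every component of $\col(\Delta_i)-\dot v_f^*$ has modulus at most $k_\Delta$, so $s^\T Mg\le0$. The quadratic form $V=s^\T Ms+x^\T(Q_1+Q_2)x$ is positive definite in $(x,y)$. The cross terms in its derivative cancel, leaving
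\begin{align*}
\tfrac12\dot V&=-x^\T Q_1x-y^\T Q_2y+s^\T Mg-\big[Ms+(Q_1+Q_2)x\big]^\T\dot\eta\\
&\le-c_1V+c_2\sqrt V\,\|\dot\eta\|
\end{align*}
for some constants $c_1,c_2>0$. The function $U=\sqrt V$ is a norm of $(x,y)$, so it is locally absolutely continuous. It satisfies $\dot U\le-c_1U+c_2\|\dot\eta\|$, including almost everywhere on $\{U=0\}$, where $\dot U=0$. Hence
\[
U(t)\le e^{-c_1t}U(0)+c_2\int_0^te^{-c_1(t-\tau)}\|\dot\eta(\tau)\|\,d\tau .
\]
Since $\|\dot\eta\|$ is integrable, $\eta$ converges, and $U(t)\to0$ by dominated convergence.
\end{proof}

It remains to show that the limit is zero. We use the observation behind Barbalat's lemma: if $f$ is $K$-Lipschitz, then $|f|\ge|f(t)|/2$ within distance $|f(t)|/(2K)$ of $t$. Consequently, for a Lipschitz $f$ and intervals $J_m$ of a fixed positive length,
\begin{equation}\label{lip}
\int_{J_m}|f|\,dt\to0\quad\Longrightarrow\quad\max_{J_m}|f|\to0 .
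\end{equation}

\begin{theorem}\label{thm2}
Let Assumption~\ref{ass}, Conditions~1 and~$2'$, and \eqref{gains} hold. Along every collision-free solution of \eqref{dyn}, \eqref{est}, and \eqref{ctrl}, all estimation errors $\tilde\rho_{ij}$ tend to zero and the entrapping formation is asymptotically achieved.
\end{theorem}

\begin{proof}
It suffices to show that $\theta_{ij}\to\infty$ for all $i\in\mathcal V_f$, $j\in\mathcal N_i$. Indeed, \eqref{length} then gives $\tilde\rho_{ij}\to0$ and $\eta\to0$, and Theorem~\ref{thm1} gives $\delta_p,\delta_v\to0$.

Suppose instead that $\dot\theta_{ij}$ is integrable on some such edge. Then $\bar\varphi_{ij}$ traces a curve of finite length, so it converges to a unit vector $\nu$. By Theorem~\ref{thm1}, $p_{ij}-p_{ij}^*$ is bounded and $v_{ij}-v_{ij}^*\to0$. As $v_{ij}^*$ is bounded, \eqref{polar} yields
\begin{equation}\label{key}
|\nu^\T v_{ij}^*|=\rho_{ij}\dot\theta_{ij}+o(1).
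\end{equation}
If $p_{ij}^*$ is bounded, so is $\rho_{ij}$. The integral of \eqref{key} over $[t,t+1]$ then tends to zero, and $\nu^\T v_{ij}^*\to0$ by \eqref{lip}. Thus (a) fails. In every case $\rho_{ij}(t)\le C(1+t)$ for some $C$, so $\int_0^T(\rho_{ij}/T)\dot\theta_{ij}\,dt\to0$ by dominated convergence, with majorant $2C\dot\theta_{ij}$ for $T\ge1$. By \eqref{key}, (b) fails as well. This contradicts Condition~$2'$.
\end{proof}

\begin{remark}
Up to a factor of two, $V$ is the Lyapunov function of \cite{su}, evaluated at $(\delta_p-\eta,\delta_v)$ instead of $(\delta_p,\delta_v)$. The shift is what makes the cascade argument unnecessary. It also avoids a difficulty in the splitting \cite[Eqs.~(16)--(18)]{su}: the signum function is not additive, and $\sgn(l_{ij}w_{ij})$ need not tend to zero when $w_{ij}$ does.
\end{remark}

The next result translates Theorem~\ref{thm2} back into the terms of \cite{su}.

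\begin{proposition}\label{prop}
Let Conditions~1--2 hold. Suppose that, for each $i\in\mathcal V_f$ and $j\in\mathcal N_i$, one of the following is true:
\begin{enumerate}
\item {\rm(H1)} and {\rm(H2)} hold;
\item {\rm(H2)} and {\rm(H3)} hold;
\item $v_{ij}^*$ is almost periodic in the sense of Bohr, for instance periodic.
\end{enumerate}
Then Condition~$2'$ holds. Hence the conclusion of \cite[Th.~2]{su} is valid in these cases.
\end{proposition}

\begin{proof}
1) Suppose that $\nu^\T v_{ij}^*\to0$. By (H2) and continuity, the component of $v_{ij}^*$ orthogonal to $\nu$ eventually has one sign and stays away from zero. This contradicts (H1), so (a) holds.

2) Suppose that (b) fails for some $\nu$. Then $\int_{J_m}|\nu^\T v_{ij}^*|\,dt\to0$ along some intervals $J_m$ of length $\sigma$. By \eqref{lip} and (H2), $\max_{J_m}|\nu^\T\gamma_{ij}^*|\to0$. On $J_m$, the continuous function $\gamma_{ij}^*$ therefore stays within $o(1)$ of one of the two unit vectors orthogonal to $\nu$. Let $\mu$ be the modulus of continuity of $\dot\gamma_{ij}^*$. Difference quotients with a fixed step $h\le\sigma/2$ give $\limsup_m\max_{J_m}\|\dot\gamma_{ij}^*\|\le\mu(h)$. Letting $h\to0$ contradicts Condition~2.

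3) A nonnegative almost periodic function with mean zero vanishes identically \cite{bohr}. If (b) fails, then $\nu^\T v_{ij}^*\equiv0$ for some $\nu$, so $\gamma_{ij}^*$ takes at most three values. Its derivative is then zero wherever it exists, which contradicts Condition~2.
\end{proof}

Case 1 alone covers the situation treated by the argument of \cite{su}. Case 2 allows unbounded formations, and case 3 allows the relative speeds to vanish. The latter includes leaders that circle the target at different constant rates, as in the simulation of \cite{su}.

\section{Examples}\label{sec:ex}
Two examples show that Conditions~1--2 cannot replace Conditions~1 and~$2'$ in Theorem~\ref{thm2}. Identify $\mathbb R^2$ with $\mathbb C$, and take three leaders and one follower on the complete graph, with
\[
r_k=e^{2\pi\ii(k-1)/3},\qquad r_4=0,\qquad l_{4k}=\tfrac13,\qquad l_{km}=-\tfrac19\qquad(1\le k,m\le3,\ k\ne m).
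\]
Then $L=\frac19qq^\T$ with $q=[1,1,1,-3]^\T$, so Assumption~\ref{ass} holds and $M=I_2$. Let $p_0=0$ and $p_k^*=\alpha(t)r_k$ for a complex function $\alpha$. Thus $p_4^*=0$, $\delta_p=p_4$, and $v_{ij}^*=\dot\alpha\,(r_j-r_i)$. The values $k_1=k_p=k_\Delta=1$, $k_v=2$, and $\bar\Delta=\frac12$ satisfy \eqref{gains}.

Start with $\tilde\rho_{41}=3$ and $\tilde\rho_{42}=\tilde\rho_{43}=0$, so that $\eta=e^{-\theta_{41}}\varphi_{41}$ by \eqref{length}. Consider any smooth collision-free motion with
\begin{equation}\label{slide}
\dot p_4+p_4=\eta,\qquad|\dot\eta|\le\tfrac12 .
\end{equation}
It has $s=0$, so \eqref{input} with $\sgn(0)=0$ gives $u_4=-\dot p_4$. Since $\ddot p_4=-\dot p_4+\dot\eta$, it is a classical solution of the closed loop with the admissible uncertainty $\Delta_4=\dot\eta$.

\subsection{Failure under (H1) and (H3)}
Take
\[
\alpha(t)=3+e^{-t}(\cos t+\ii),\qquad p_4(t)=1+\ii e^{-t}.
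\]
No collision occurs, because $|\alpha|\ge2>\sqrt2\ge|p_4|$. The displacement $p_{41}=2+e^{-t}\cos t$ is real and positive, so $\eta\equiv1$ and \eqref{slide} holds with $\Delta_4=0$. Moreover,
\[
\dot\alpha=-e^{-t}(\cos t+\sin t+\ii),
\]
so every $\gamma_{ij}^*$ is smooth, periodic, and nonconstant. Conditions~1--2, (H1), and (H3) all hold, yet $\delta_p\to1$. Thus \cite[Th.~2]{su} fails as printed, even without uncertainty.

\subsection{Failure under (H2)}
Let time start at a large $t_0$. Set
\[
\psi=t^{-3}\sin t^2,\qquad\theta=\int_{t_0}^t|\dot\psi|\,d\tau,\qquad\eta=e^{-\theta+\ii\psi}.
\]
Then $\dot\psi=O(t^{-2})$, $\dot\eta=O(t^{-2})$, and $t\ddot\psi=-4\sin t^2+O(t^{-2})$. Let $p_4$ solve $\dot p_4+p_4=\eta$ with $p_4(t_0)=\eta(t_0)$. Variation of constants gives $|p_4|\le1$ and $\dot p_4,\ddot p_4=O(t_0^{-2})$.

Define $\alpha=p_4+te^{\ii\psi}$. Then $|\alpha|\ge t_0-1$ excludes collisions. Also $\varphi_{41}=e^{\ii\psi}$ and $\theta_{41}=\theta$, so \eqref{slide} holds. Uniformly for $t\ge t_0$, one has
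\begin{gather*}
\dot\alpha=1+O(t_0^{-1}),\qquad\ddot\alpha=-4\ii\sin t^2+O(t_0^{-1}),\\
\|\dot\gamma_{ij}^*\|=|\operatorname{Im}(\ddot\alpha/\dot\alpha)|=4|\sin t^2|+O(t_0^{-1}).
\end{gather*}
Since $\int_t^{t+1}|\sin\tau^2|\,d\tau\to2/\pi$, Conditions~1--2 and (H2) hold for large $t_0$. However, $\theta(\infty)$ is finite, and $\delta_p\to e^{-\theta(\infty)}\ne0$.

Together with Proposition~\ref{prop}, the examples show that a subset of (H1)--(H3) repairs the printed theorem if and only if it contains (H2) and at least one of the other two.

\section{Conclusion}
Convergence of the planar entrapping method of \cite{su} has been derived from the finite length of the estimation errors and one Lyapunov inequality. Under Assumption~\ref{ass}, Condition~1, and the original gains, every collision-free solution has a vanishing velocity error and a convergent position error. The limit is zero under Condition~$2'$, which covers the hypotheses actually used in \cite{su}, whereas the printed Condition~2 alone can leave a permanent offset. The effect of noisy bearings on the finite-length bound is left for future work.

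\end{document}
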